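\documentclass[letterpaper, 10 pt, conference, onecolumn]{ieeeconf}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\co}{{\rm co}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\envend}{\hfill$\triangle$}

\title{\LARGE \bf A Short Proof of the LMI Conditions for State-feedback Transitions between Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Egidio, Alves Lima and Jungers characterized, by linear matrix inequalities, the affine controllers that steer an affine system from one ellipsoid into another in one step, under polytopic noise and ellipsoidal input constraints. Their proof rests on the losslessness of the S-procedure. We give a short proof that assumes neither this result nor any substitute for it. Each multiplier is obtained by maximizing a quotient that vanishes on the boundary of the starting ellipsoid. The maximizer is therefore an interior point, and the parallelogram identity at that point gives the matrix inequality. The tight bound on a convex quadratic transition cost follows in the same way. The multipliers are nonnegative, whereas the original statement asks for positive ones. We determine exactly when they can be taken positive. Two scalar examples illustrate the construction and show that this small correction is necessary.
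\end{abstract}

\section{Introduction}

Symbolic control replaces a dynamical system by a finite model whose states are cells of the state space \cite{tabuada}. In the \emph{state-feedback abstractions} of Egidio, Alves Lima and Jungers \cite{source}, a transition between two cells is labeled by a local controller that sends the whole first cell into the second. The main result of that work, \cite[Theorem~2]{source}, describes such transitions exactly by linear matrix inequalities (LMIs) when the cells are ellipsoids and the controllers are affine. Its companion, \cite[Corollary~1]{source}, adds a tight bound on the transition cost.

The proof in \cite{source} handles the dynamics, the input constraints and the cost in turn, each time through the S-procedure, a Schur complement and a congruence. The difficulty lies in the quoted fact that the S-procedure with one constraint is lossless, known as the S-lemma (see \cite{polik} for a survey). In \cite{yakubovich}, this fact was obtained from the convexity theorem of Dines \cite{dines} and a separating hyperplane. Later proofs use semidefinite duality and the extraction of a rank-one solution \cite{bental,sturm}, a theorem of the alternative \cite{yuan}, a calculus of dual cones \cite{hauser}, or a topological minimax theorem \cite{tuy}. The more recent test for the inclusion of ellipsoids in \cite{calbert} also quotes it, in the form of strong duality.

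What these arguments have to overcome is that the hypothesis concerns only the points of an ellipsoid, while the LMI is a statement about all of space. In this paper we choose the multiplier so that the quadratic form of the LMI vanishes at an \emph{interior} point of the region where it is known to be nonnegative. The points outside the ellipsoid then need no separate treatment. Our contributions are the following:
\begin{itemize}
\item We prove the LMI bound for an affine map on an ellipsoid (Lemma~\ref{lem:key}) from compactness, one completed square and the parallelogram identity.
\item We obtain the transition conditions, with nonnegative multipliers, and the cost bound of \cite{source} by substitution into that lemma (Theorem~\ref{theo:main} and Corollary~\ref{coro:cost}). No assumption is added to those of \cite{source}.
\item We determine when the multipliers can be positive, as they are required to be in the printed statement of \cite[Theorem~2]{source}. Section~\ref{sec:degenerate} shows that this requirement makes the ``only if'' part false in a degenerate case. The optimization problem in \cite[Corollary~1]{source} already uses nonnegative multipliers.
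\end{itemize}

The equivalence in Lemma~\ref{lem:key} is classical, see \cite[Section~3.7.1]{boyd} and, for the Lorentz cone, \cite{loewy}. Only its proof is offered as new, and the ingredients of that proof have their own history. The description of the multiplier as an extremum of a quotient of two quadratic forms is part of the Krein--\v{S}mul'jan theorem \cite{krein,zerbo}. Passing from an optimal quotient to a difference with optimal value zero is Dinkelbach's device \cite{dinkelbach}. That a local minimum of a quadratic function is global is a standard fact, which also plays a role in the minimax approach of \cite{tuy}. We are not aware of an earlier proof that combines these at an interior extremum, although the literature on pairs of quadratic forms is too large for us to exclude one. The closest short arguments we know are the two-point proof of the Krein--\v{S}mul'jan theorem and the proof of the trust-region optimality conditions \cite{gay,sorensen}. We compare with both at the end of Section~\ref{sec:lemma}.

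\textbf{Notation:} For a symmetric matrix $S$, we write $S[z]=z^\top Sz$, and $S\succ0$ ($S\succeq0$) means that $S$ is positive definite (semidefinite). For $P\succ0$ we put $\|y\|_P=\sqrt{y^\top Py}$. Stacked column vectors are written $(y,t,v)$, the symbol $\bullet$ stands for a block determined by symmetry, and $\co$ is the convex hull.

\section{Problem formulation}

As in \cite{source}, each transition is designed within one mode of a piecewise-affine system. We therefore consider
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+g+\omega(k),
\end{equation}
with state $x(k)\in\R^{n_x}$, disturbance $\omega(k)\in\Omega=\co\{\omega_1,\dots,\omega_{N_\omega}\}$, and input $u(k)$ restricted to
\begin{equation}\label{eq:U}
\U=\{u\in\R^{n_u}~:~\|U_iu\|_2\leq1,~i=1,\dots,N_u\}.
\end{equation}
The matrices $U_i$ may have any rank. Given $P,P_+\succ0$ and $c,c_+\in\R^{n_x}$, the starting and final sets are
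\begin{equation}\label{eq:sets}
\B_s=\{x~:~\|x-c\|_P\leq1\},\qquad \B_f=\{x~:~\|x-c_+\|_{P_+}\leq1\},
\end{equation}
and the controllers have the form
\begin{equation}\label{eq:control}
\kappa(x)=K(x-c)+\ell,\qquad K\in\R^{n_u\times n_x},~\ell\in\R^{n_u}.
\end{equation}

\begin{definition}[Admissible controller]
The controller~\eqref{eq:control} is \emph{admissible} if $\kappa(x)\in\U$ and $Ax+B\kappa(x)+g+\omega\in\B_f$ for all $x\in\B_s$ and all $\omega\in\Omega$.\envend
\end{definition}

The problem is to describe the admissible controllers by LMIs in $(K,\ell)$, and then to minimize among them the largest value on $\B_s$ of the stage cost
\begin{equation}\label{eq:cost}
\J(x,u)=Q[(x,u,1)],\qquad Q=L^\top L\succeq0.
\end{equation}

\section{Affine maps on an ellipsoid}\label{sec:lemma}

Each of these requirements bounds the norm of an affine map on an ellipsoid, so one lemma covers them all.

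\begin{lemma}\label{lem:key}
Let $P\succ0$, $W\succ0$, a matrix $M$ and a vector $m$ have compatible sizes. Let $r\in\R$ and $\E=\{y:\|y\|_P\leq1\}$. Then $\|My+m\|_W^2\leq r$ for all $y\in\E$ if and only if there is $\beta\geq0$ such that
\begin{equation}\label{eq:S}
S(\beta,r):=\begin{bmatrix}
\beta P & 0 & M^\top\\
\bullet & r-\beta & m^\top\\
\bullet & \bullet & W^{-1}
\end{bmatrix}\succeq0.
\end{equation}
In that case, $\beta$ can be taken positive if and only if $\|m\|_W^2<r$.\envend
\end{lemma}

\begin{proof}
Put $q(y)=r-\|My+m\|_W^2$ and $d(y)=1-\|y\|_P^2$. Completing the square in $v$ gives
\begin{equation}\label{eq:square}
S(\beta,r)[(y,1,v)]=q(y)-\beta d(y)+\|My+m+W^{-1}v\|_W^2,
\end{equation}
and the last term vanishes at $v_y=-W(My+m)$. Thus~\eqref{eq:S} with $\beta\geq0$ implies $q\geq\beta d\geq0$ on $\E$.

Conversely, suppose first that $q>0$ on $\E$. Let $y_*$ maximize the continuous function $d/q$ on the compact set $\E$. Since $d(0)/q(0)>0$, we have $d(y_*)>0$. Set
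\begin{equation}\label{eq:beta}
\beta=q(y_*)/d(y_*)>0,\qquad S=S(\beta,r).
\end{equation}
Then $q-\beta d\geq0$ on $\E$, with equality at $y_*$. By~\eqref{eq:square} and scaling, the form $S[\cdot]$ is nonnegative on the open cone $\{(y,t,v):\|y\|_P<t\}$ and vanishes at the point $z_*=(y_*,1,v_{y_*})$ of this cone. Hence, for every vector $h$ and all sufficiently small $s>0$,
\begin{equation}\label{eq:parallelogram}
0\leq S[z_*+sh]+S[z_*-sh]=2S[z_*]+2s^2S[h]=2s^2S[h].
\end{equation}
So $S\succeq0$.

If only $q\geq0$ on $\E$, apply the above with $r+1/j$ in place of $r$, for $j=1,2,\dots$, to get $\beta_j>0$ with $S(\beta_j,r+1/j)\succeq0$. The middle diagonal entry shows that $\beta_j\leq r+1$, and any limit point of the $\beta_j$ satisfies~\eqref{eq:S}. This proves the equivalence.

For the last assertion, \eqref{eq:square} at $(0,1,v_0)$ shows that every solution of~\eqref{eq:S} has $\beta\leq q(0)=r-\|m\|_W^2$, so a positive solution requires $q(0)>0$. Now let $q(0)>0$ and suppose that the solution at hand is $\beta=0$. A positive semidefinite matrix vanishes in every row whose diagonal entry is zero, so $M=0$. Then $q\equiv q(0)>0$, and~\eqref{eq:beta} supplies a positive solution.
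\end{proof}

Let us compare this with the two short routes mentioned in the introduction. Both establish $q\geq\beta d$ on all of space, from which~\eqref{eq:S} follows by homogenization and a Schur complement.

The trust-region route \cite{gay,sorensen} minimizes $q$ itself, which leads to a boundary point of $\E$. It calls on the Lagrange multiplier rule to produce $\beta$ and its sign. The usual second-order condition there controls only tangent directions, so it then compares the minimizer with all other boundary points, and it recovers the tangent directions by a limit. At the interior point $y_*$ all directions are available at once, and no derivative or multiplier rule is needed.

The two-point route (see \cite{zerbo} for a recent use) takes one point inside $\E$ and one outside. It finds the two points where the line through them meets the boundary, and it combines the inequalities at those points with weights that cancel the cross terms. This orders the values of $q/d$ on the two sides, and $\beta$ is chosen in between. Our proof never evaluates the quotient outside $\E$ and solves no equation: that whole comparison is replaced by~\eqref{eq:parallelogram}. The price is the use of compactness, which the two-point route avoids and which is harmless in finite dimension.

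The brevity does not depend on the special form of~\eqref{eq:S}, as the same steps prove the homogeneous S-lemma. Indeed, let $F,G$ be symmetric, with $G[z_0]>0$ for some $z_0$ and $F[z]\geq0$ whenever $G[z]\geq0$. For $\varepsilon>0$, let $1/\beta_\varepsilon>0$ be the maximum of $G[z]/(F+\varepsilon I)[z]$ over the unit vectors with $G[z]\geq0$. The form of $F+\varepsilon I-\beta_\varepsilon G$ is nonnegative on the open cone $\{z:G[z]>0\}$ and has a zero there, so this matrix is positive semidefinite by~\eqref{eq:parallelogram}. Evaluation at $z_0$ bounds $\beta_\varepsilon$ as $\varepsilon\to0$, and a limit point $\beta\geq0$ satisfies $F\succeq\beta G$. We do not use this below.

\section{Certifying transitions with affine-feedback controllers}

\subsection{Transition conditions}

We can now prove \cite[Theorem~2]{source}. We state it for each fixed controller, which contains the assertion about the existence of one.

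\begin{theorem}\label{theo:main}
In the setting~\eqref{eq:sys}--\eqref{eq:control}, let $\mu_i=g+Ac+B\ell+\omega_i-c_+$. The controller $\kappa$ is admissible if and only if there are scalars $\beta_i\geq0$ and $\tau_i\geq0$ such that
\begin{equation}\label{eq:lmi1}
\begin{bmatrix}
\beta_iP & 0 & (A+BK)^\top\\
\bullet & 1-\beta_i & \mu_i^\top\\
\bullet & \bullet & P_+^{-1}
\end{bmatrix}\succeq0,\qquad i\in\{1,\dots,N_\omega\},
\end{equation}
\begin{equation}\label{eq:lmi2}
\begin{bmatrix}
\tau_iP & 0 & K^\top U_i^\top\\
\bullet & 1-\tau_i & \ell^\top U_i^\top\\
\bullet & \bullet & I
\end{bmatrix}\succeq0,\qquad i\in\{1,\dots,N_u\}.
\end{equation}
For an admissible controller, $\beta_i$ can be taken positive if and only if $\|\mu_i\|_{P_+}<1$, and $\tau_i$ can be taken positive if and only if $\|U_i\ell\|_2<1$.
\end{theorem}

\begin{proof}
The successor state is affine in $\omega$ and $\B_f$ is convex, so it suffices to test $\omega=\omega_1,\dots,\omega_{N_\omega}$. With $y=x-c$, admissibility therefore means that
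\[
\|(A+BK)y+\mu_i\|_{P_+}^2\leq1\quad(i\leq N_\omega),\qquad \|U_iKy+U_i\ell\|_2^2\leq1\quad(i\leq N_u)
\]
for all $y\in\E$. Apply Lemma~\ref{lem:key} with $r=1$ to $(M,m,W)=(A+BK,\mu_i,P_+)$ and to $(M,m,W)=(U_iK,U_i\ell,I)$.
\end{proof}

A zero multiplier forces $A+BK=0$ in~\eqref{eq:lmi1}, or $U_iK=0$ in~\eqref{eq:lmi2}. Whenever these matrices are all nonzero, the multipliers are automatically positive, as printed in \cite{source}.

\subsection{Tight cost bound}

One more substitution gives \cite[Corollary~1]{source}.

\begin{corollary}\label{coro:cost}
For the cost~\eqref{eq:cost}, consider the semidefinite program
\begin{gather}
\inf_{K,\,\ell,\,\beta_i\geq0,\,\tau_i\geq0,\,\gamma\geq0,\,\widetilde{\J}\geq0}\widetilde{\J}\qquad\text{subject to \eqref{eq:lmi1}, \eqref{eq:lmi2} and}\nonumber\\
\begin{bmatrix}
\gamma P & 0 & [I~~K^\top~~0]L^\top\\
\bullet & \widetilde{\J}-\gamma & [c^\top~~\ell^\top~~1]L^\top\\
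\bullet & \bullet & I
\end{bmatrix}\succeq0.\label{eq:lmi3}
\end{gather}
Its value is the infimum of $\max_{x\in\B_s}\J(x,\kappa(x))$ over the admissible controllers~\eqref{eq:control}. Every optimal solution defines an admissible controller with $\widetilde{\J}=\max_{x\in\B_s}\J(x,\kappa(x))$.
\end{corollary}

\begin{proof}
With $y=x-c$, we have $\J(x,\kappa(x))=\|My+m\|_2^2$ for
\[
M=L\begin{bmatrix}I\\K\\0\end{bmatrix},\qquad m=L\begin{bmatrix}c\\\ell\\1\end{bmatrix}.
\]
By Lemma~\ref{lem:key} with $W=I$ and $r=\widetilde{\J}$, inequality~\eqref{eq:lmi3} has a solution $\gamma\geq0$ exactly when $\widetilde{\J}\geq\max_{x\in\B_s}\J(x,\kappa(x))$. By Theorem~\ref{theo:main}, the other LMIs can be satisfied exactly when $\kappa$ is admissible. Minimizing over $\widetilde{\J}$ and then over $\kappa$ gives both claims.
\end{proof}

\section{Examples}

Both examples are scalar, with $B=1$, $g=0$, $\Omega=\{0\}$, $P=P_+=1$ and $c=0$, so that $\B_s=[-1,1]$.

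\subsection{Finding a multiplier}

Let $A=2$, $c_+=0$ and $\U=[-2,2]$, and take $\kappa(x)=(a-2)x+a$ with $0<a\leq1/2$. This controller is admissible. For~\eqref{eq:lmi1}, the functions in the proof of Lemma~\ref{lem:key} are $q(y)=1-a^2(y+1)^2$ and $d(y)=1-y^2$.

For $a=2/5$, the quotient $d/q$ is largest on $[-1,1]$ at $y_*=1/4$, and~\eqref{eq:beta} gives $\beta=4/5$. As predicted, $q(y)-\beta d(y)=(4y-1)^2/25$ is nonnegative on the whole line.

For $a=1/2$, the image of $\B_s$ touches the boundary of $\B_f$. On $(-1,1)$ the quotient $d/q=4(1+y)/(3+y)$ increases to $2$ without reaching it, which explains the limit step in the proof. The multiplier is $\beta=1/2$, and $q(y)-\beta d(y)=(1-y)^2/4$.

\subsection{A transition that requires zero multipliers}\label{sec:degenerate}

Let $A=0$, $c_+=2$, $N_u=1$ and $U_1=1$. Then $x(k+1)=u(k)$, $\U=[-1,1]$ and $\B_f=[1,3]$. There is exactly one admissible controller, namely $K=0$, $\ell=1$. By Theorem~\ref{theo:main}, every solution of~\eqref{eq:lmi1}--\eqref{eq:lmi2} uses this controller. The lower right $2\times2$ blocks of the two LMIs are then
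\[
\begin{bmatrix}1-\beta_1&-1\\-1&1\end{bmatrix},\qquad\begin{bmatrix}1-\tau_1&1\\1&1\end{bmatrix},
\]
with determinants $-\beta_1$ and $-\tau_1$. So a transition exists, but no solution has a positive multiplier. The conditions $\beta_i>0$, $\tau_i>0$ in \cite[Theorem~2]{source} must therefore be read as $\beta_i\geq0$, $\tau_i\geq0$.

\section{Conclusions and Future Work}

We have proved the LMI description of affine state-feedback transitions between ellipsoids, with nonnegative multipliers, and the tight bound on their convex quadratic cost, without assuming the S-lemma. The proof comes down to the fact that a quadratic form which is nonnegative near one of its zeros is positive semidefinite. It also identifies the cases in which a multiplier has to vanish.

Cells that are cut by the boundary between two modes are described by several inequalities, and Lemma~\ref{lem:key} does not cover them. For an ellipsoid cut by one half-space, an exact semidefinite description is known \cite{sturm}. It would be interesting to know whether an interior extremum gives an equally short proof in that case.

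\begin{thebibliography}{99}

\bibitem{tabuada} P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.

\bibitem{source} L.~N. Egidio, T.~Alves Lima, and R.~M. Jungers, ``State-feedback abstractions for optimal control of piecewise-affine systems,'' arXiv:2204.00315, 2022.

\bibitem{polik} I.~P\'olik and T.~Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Review}, vol.~49, pp.~371--418, 2007.

\bibitem{yakubovich} V.~A. Yakubovich, ``S-procedure in nonlinear control theory,'' \emph{Vestnik Leningrad Univ.}, no.~1, pp.~62--77, 1971.

\bibitem{dines} L.~L. Dines, ``On the mapping of quadratic forms,'' \emph{Bull. Amer. Math. Soc.}, vol.~47, pp.~494--498, 1941.

\bibitem{bental} A.~Ben-Tal and A.~Nemirovski, \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem{sturm} J.~F. Sturm and S.~Zhang, ``On cones of nonnegative quadratic functions,'' \emph{Math. Oper. Res.}, vol.~28, pp.~246--267, 2003.

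\bibitem{yuan} Y.~Yuan, ``On a subproblem of trust region algorithms for constrained optimization,'' \emph{Math. Programming}, vol.~47, pp.~53--63, 1990.

\bibitem{hauser} R.~Hauser, ``The S-procedure via dual cone calculus,'' arXiv:1305.2444, 2013.

\bibitem{tuy} H.~Tuy and H.~D. Tuan, ``Generalized S-lemma and strong duality in nonconvex quadratic programming,'' \emph{J. Global Optim.}, vol.~56, pp.~1045--1072, 2013.

\bibitem{calbert} J.~Calbert, L.~N. Egidio, and R.~M. Jungers, ``An efficient method to verify the inclusion of ellipsoids,'' arXiv:2211.06237, 2022.

\bibitem{boyd} S.~Boyd, L.~El~Ghaoui, E.~Feron, and V.~Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.

\bibitem{loewy} R.~Loewy and H.~Schneider, ``Positive operators on the $n$-dimensional ice cream cone,'' \emph{J. Math. Anal. Appl.}, vol.~49, pp.~375--392, 1975.

\bibitem{krein} M.~G. Krein and Ju.~L. \v{S}mul'jan, ``Plus-operators in a space with indefinite metric,'' \emph{Amer. Math. Soc. Transl. (2)}, vol.~85, pp.~93--113, 1969.

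\bibitem{zerbo} S.~Gonzalez Zerbo, A.~Maestripieri, and F.~Mart\'inez Per\'ia, ``Krein--\v{S}mul'jan theorem revisited,'' arXiv:2507.17525, 2025.

\bibitem{dinkelbach} W.~Dinkelbach, ``On nonlinear fractional programming,'' \emph{Management Science}, vol.~13, pp.~492--498, 1967.

\bibitem{gay} D.~M. Gay, ``Computing optimal locally constrained steps,'' \emph{SIAM J. Sci. Stat. Comput.}, vol.~2, pp.~186--197, 1981.

\bibitem{sorensen} D.~C. Sorensen, ``Newton's method with a model trust region modification,'' \emph{SIAM J. Numer. Anal.}, vol.~19, pp.~409--426, 1982.

\end{thebibliography}

\end{document}
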